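# Exchanging Edges in Supporting Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A theorem of Frank and Tardos selects $g(v)$ edges at each node $v$ in one class $A$ of a bipartite graph so that the neighbors of every $X\subseteq A$ have matroid rank at least $p(X)$. Here $p$ is intersecting supermodular. We ask when these selections behave like the bases of a matroid under exchanges of single edges. For positive integral $g$ with $p(X)\le g(X)$, we determine exactly the pairs $(p,g)$ whose selections are connected by exchanges in every graph and every matroid. We also determine exactly the pairs whose selections always form a shellable family. In the second case, two selections differing in $d$ edges are joined by at most $2d$ exchanges that never remove an inserted edge. Consequences are given for minimal rooted $k$-connected digraphs and for a matroid version of chessboard complexes.

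## 1. INTRODUCTION

Lovász [16] extended Hall's theorem to supermodular demands, and Frank and Tardos [10] combined this extension with Rado's theorem [17]. Under Lovász's hypotheses all minimal supporting sets have the same size, as the bases of a matroid do. It is natural to ask whether they can also be exchanged like bases. For perfect matchings they cannot, as a cycle of length four shows. For spanning arborescences, which belong to the same framework, they can. This note finds the demand functions for which the answer is always affirmative.

Let $G=(A,B;E)$ be a bipartite graph, parallel edges allowed, and let $r$ be the rank function of a matroid on $B$. For $F\subseteq E$ and $X\subseteq A$, let $F_X$ be the set of edges of $F$ with an end in $X$, and let $\Gamma_F(X)$ be the set of their ends in $B$. We write $v$ for $\{v\}$ and $g(X)$ for $\sum_{v\in X}g(v)$.

The function $p$ is defined on the nonempty subsets of $A$ and has values in $\mathbb Z\cup\{-\infty\}$. It is always *intersecting supermodular*, that is,
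$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\qquad\text{whenever }X\cap Y\ne\emptyset .$$
A set $F$ is *supporting* if $r(\Gamma_F(X))\ge p(X)$ for every nonempty $X\subseteq A$. The function $g$ always assigns a positive integer to each node of $A$.

**THEOREM 1.1** (Frank and Tardos [10]). *There is a supporting set $F$ with $|F_v|\le g(v)$ for all $v\in A$ if and only if*
$$p(Y)\le r(\Gamma_E(X))+g(Y-X)\qquad\text{for all }X\subseteq Y\subseteq A,\ Y\neq\emptyset. \tag{1.1}$$

A *solution* is a supporting set $T$ with $|T_v|=g(v)$ for every $v\in A$. An *exchange* turns a solution into another one by replacing one edge, necessarily by an edge at the same node of $A$. The solutions and the exchanges form the *exchange graph*.

A family of sets of equal size is *shellable* if it has an ordering with the following property. Whenever $T'$ precedes $T$, there is a member $T''$ preceding $T$ such that $T''-T$ is a single element of $T'$. Equivalently, the complements of the members are the facets of a shellable simplicial complex. The bases of a matroid are shellable, and shellability implies that the exchange graph is connected. We regard the empty family as connected and shellable.

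Put
$$\bar p(X)=\max\Big(0,\ \max_{Y\neq\emptyset}\,[\,p(Y)-g(Y-X)\,]\Big),\qquad 
\sigma(X,Y)=\bar p(X)+g(Y-X)-p(Y)\quad(X\subseteq Y\ne\emptyset).$$
Every solution $T$ satisfies $r(\Gamma_T(X))\ge\bar p(X)$. Thus $\sigma(X,Y)$ is a lower bound on the slack in (1.1) that depends only on $p$ and $g$. Our main result is the following.

**THEOREM 1.2.** *Suppose that $p(Y)\le g(Y)$ for every nonempty $Y\subseteq A$.*

(a) *The exchange graph is connected for every graph $(A,B;E)$ and every matroid on $B$ if and only if*
$$\sigma(X,Y)\ge1\qquad\text{whenever }X\subseteq Y\text{ and }|Y-X|\ge2. \tag{1.2}$$

(b) *The solutions form a shellable family for every graph $(A,B;E)$ and every matroid on $B$ if and only if*
$$\sigma(X,Y)\ge|Y-X|-1\qquad\text{whenever }X\subseteq Y\ne\emptyset. \tag{1.3}$$

(c) *If (1.3) holds, any solution $T$ can be transformed into any other solution $T^*$ by at most $\min(g(A),\,2|T^*-T|)$ exchanges, none of which removes an edge inserted earlier. The factor 2 cannot be lowered.*

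The assumption $p(Y)\le g(Y)$ only excludes pairs that never have a solution. Part (c) says that the complex in (b) has nonrevisiting paths, so it satisfies the Hirsch bound.

The conditions are simplest in the setting of Lovász's theorem.

**COROLLARY 1.3.** *Let $p$ be finite, nondecreasing and subadditive on disjoint sets, with $p(v)\ge1$ for $v\in A$ and $p(\emptyset)=0$. The minimal supporting sets are connected by exchanges in every graph and matroid if and only if*
$$p(X+u+v)<p(X)+p(u)+p(v)\qquad\text{for all }X\subseteq A\text{ and distinct }u,v\in A-X .$$
*They are shellable in every graph and matroid if and only if*
$$p(Y)-p(X)\le 1+\sum_{v\in Y-X}(p(v)-1)\qquad\text{for all }X\subseteq Y\subseteq A.$$
*Both statements remain true if only free matroids are admitted.*

Indeed, take $g(v)=p(v)$. By Theorem 1.1 the minimal supporting sets are the solutions. Monotonicity and subadditivity give $\bar p=p$, and subadditivity reduces (1.2) to the case $|Y-X|=2$. The assertion on free matroids is proved in Section 3.

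For example, $p(X)=|X|+k$ on nonempty sets satisfies both conditions for every $k\ge1$. For $k=0$ and $|A|\ge2$ it satisfies neither. If $|A|=3$, $p(A)=2$, and $p=1$ on the other nonempty sets, then only the first condition holds.

Several particular families have been studied before.

- Exchange connectivity was proved for arborescences by Ito et al. [11], and for unions of $k$ arborescences by Kobayashi, Mahara and Schwarcz [15]. Shellability of the latter family follows from a greedoid of Joó [13] and a theorem of Björner, Korte and Lovász [3].
- For the free matroid, $p(X)=q(X)+1$ and $|B|=q(A)+1$, the solutions are the spanning trees of $G$ with prescribed degrees on $A$. These are the vertices of transportation polytopes for which Balinski and Rispoli [2] proved the Hirsch bound. The associated complexes need not be vertex decomposable [5], so the greedoid argument does not extend to Theorem 1.2.
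- Wdowinski [18] proved that independent transversals are connected by exchanges when Rado's condition holds with a surplus of one, and extended this to simplicial complexes. That hypothesis concerns the given instance, whereas ours allows every demand to be tight in $G$.

We use two tools. The first is Rado's theorem [17]: if a matroid with rank function $\rho$ has disjoint classes $S_v$ $(v\in A)$, then an independent set with exactly $q(v)$ elements in each $S_v$ exists if and only if $\rho(\bigcup_{v\in X}S_v)\ge q(X)$ for every $X\subseteq A$. The second is the following.

**THEOREM 1.4** (Edmonds [8]). *Let $b$ be a nondecreasing function on the nonempty subsets of $S$, with values in $\mathbb Z_+\cup\{\infty\}$, that is submodular on pairs with nonempty intersection. Then*
$$\rho(J)=\min\Big(\big|J-\textstyle\bigcup_i J_i\big|+\sum_i b(J_i)\Big)$$
*is a matroid rank function, where the minimum is over all families of disjoint nonempty sets $J_i\subseteq J$.*

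## 2. THE MODEL

Let $\rho$ be the rank function of a matroid on $S$. Let $S$ be partitioned into classes $S_v$ $(v\in A)$, and let $q:A\to\mathbb Z_+$. For $T\subseteq S$, write $T_X$ for the part of $T$ lying in the classes indexed by $X$.

Call $T$ *ample* if
$$\rho(T_X)\ge q(X)+1\qquad\text{for every nonempty }X\subseteq A. \tag{2.1}$$
A *frame* is an ample set with exactly $q(v)+1$ elements in each class. A *core* is an independent set with exactly $q(v)$ elements in each class. By Rado's theorem every ample set contains a core. An exchange now replaces one element of a frame so that the result is a frame.

**THEOREM 2.1.** *Let $I$ be a core.*

(a) *If a frame $T$ does not contain $I$, it admits an exchange that inserts an element of $I$ and removes an element outside $I$.*

(b) *If two frames $T$ and $T^*$ both contain $I$, then $T$ can be transformed into $T^*$ by one exchange in each class in which they differ.*

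**THEOREM 2.2.** *Let $D\subseteq S$. Suppose that every frame containing $D$ contains a core that contains $D$. Then the frames containing $D$ form a shellable family. In particular, the family of all frames is shellable.*

We begin by describing the choices that remain in some classes when the others are fixed.

**LEMMA 2.3.** *Let $U\subseteq A$, and let $L\subseteq S_{A-U}$ satisfy (2.1) for all nonempty $X\subseteq A-U$. Then*
$$h(J)=\min_{X\subseteq A-U}\,[\,\rho(J\cup L_X)-q(X)\,]$$
*is a matroid rank function on $S_U$, and $h(e)=\rho(e)$ for every $e\in S_U$. For $R\subseteq S_U$, the set $R\cup L$ is ample if and only if $R$ is ample with respect to $h$ and the classes indexed by $U$.*

*Proof.* The bracket is submodular in the pair $(J,X)$, so $h$ is submodular. It is also integral and nondecreasing. The choice $X=\emptyset$ gives $\rho(J)$, and every other choice gives at least 1. Hence $h(\emptyset)=0$, $h(J)\le|J|$, and $h(e)=\rho(e)$. The last assertion restates (2.1) for the sets meeting $U$. ∎

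*Proof of Theorem 2.1.* (a) Let $F=T\cap I$, and let $U=\{v:F_v\ne I_v\}$, which is nonempty. Let $h_v$ be the rank function of Lemma 2.3 on $S_v$, with $L=T_{A-v}$. The set $T_v$ is independent for $h_v$.

If $F_v+e$ is independent for $h_v$ for some $e\in I_v-T$, we extend it inside $T_v+e$ to an independent set of size $q(v)+1$. This gives the required exchange. So assume that
$$h_v(I_v)=|F_v|\qquad\text{for every }v\in U. \tag{2.2}$$

For $X\subseteq Y\subseteq A$ define
$$\varphi(X,Y)=\rho(T_X\cup F_Y)-q(X)-|F_{Y-X}|.$$
Since $F\subseteq T$, the function $\varphi$ is submodular when unions and intersections of pairs are taken componentwise. Moreover:

(i) $\varphi(X,X)\ge1$ for $X\neq\emptyset$, because $T$ is ample;

(ii) $\varphi(X,X+v)\ge0$ for $v\notin X$, because $F_v$ is independent for $h_v$;

(iii) $\varphi(X,Y)\ge0$ if $X\cap U=\emptyset$, because then $F_Y$ is independent of size $q(X)+|F_{Y-X}|$.

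Let $v\in U$. By (2.2) and (ii), there is an $X\subseteq A-v$ such that $\varphi(X,X+v)=0$ and $T_X\cup F_v$ spans $I_v$. By (ii) and submodularity, the sets $X\subseteq A-v$ with $\varphi(X,X+v)=0$ are closed under union. Let $X_v$ be the largest one. Then $T_{X_v}\cup F_v$ spans $I_v$.

**CLAIM 1.** *If $u,v\in U$, $u\in X_v$ and $v\notin X_u$, then $X_u\subseteq X_v$.*

*Proof.* The intersection of the pairs $(X_u,X_u+u)$ and $(X_v,X_v+v)$ is $(X_u\cap X_v,\,(X_u\cap X_v)+u)$. Their union is $(X_u\cup X_v,\,(X_u\cup X_v)+v)$. By (ii) and submodularity, $\varphi$ vanishes on both. The claim follows from the maximality of $X_v$. ∎

Call a nonempty set $W\subseteq U$ *mutual* if $u\in X_v$ for all distinct $u,v\in W$. Put $X_W=\bigcap_{v\in W}X_v$, which is disjoint from $W$.

**CLAIM 2.** *If $W$ is mutual, then $\varphi(X_W,X_W\cup W)\le1-|W|$.*

*Proof.* This holds for singletons. Suppose that it holds for $W$, and that $W+u$ is mutual with $u\notin W$. The intersection of $(X_W,X_W\cup W)$ and $(X_u,X_u+u)$ is the pair belonging to $W+u$. Their union has two equal nonempty components, so $\varphi$ is at least 1 on it by (i). Submodularity gives the claim for $W+u$. ∎

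Choose a mutual set $W$ with $|X_W|$ minimum. Suppose that $X_W$ contains some $u\in U$. Then $W'=(W\cap X_u)+u$ is mutual. By Claim 1, $X_u\subseteq X_v$ for every $v\in W-X_u$. Hence $X_{W'}\subseteq X_W-u$, contrary to the choice of $W$.

Thus $X_W\cap U=\emptyset$. By (iii) and Claim 2, $W$ is a single node $v$. Now $T_{X_v}\cup F_v$ has rank $q(X_v)+|F_v|$. However, it spans the independent set $I_{X_v}\cup I_v$, which has the larger size $q(X_v)+q(v)$. This contradiction proves (a).

(b) Let $U=\{v:T_v\ne T^*_v\}$ be nonempty. For $v\in U$ the sets $T_v$ and $T_v^*$ differ in one element, since both contain $I_v$. By induction it suffices to find $v\in U$ such that $T_{A-v}\cup T^*_v$ is ample.

If there is none, then each $v\in U$ lies in a set $Y_v$ with $\rho(T_{Y_v-v}\cup T_v^*)\le q(Y_v)$. Consequently $I_{Y_v}$ spans $T_{Y_v-v}\cup T^*_v$. Let $Y=\bigcup_{v\in U}Y_v$. Then $I_Y$ spans $T^*_w$ for $w\in U$, and it spans $T_w=T^*_w$ for $w\in Y-U$. Hence $\rho(T^*_Y)\le q(Y)$, contradicting (2.1). ∎

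The next proof orders the frames by the optimum of a perturbed linear program. The idea goes back to line shellings [4]; Aharoni, Holzman and Jiang [1] used a similar ordering for fractional matchings.

*Proof of Theorem 2.2.* Put $m=|A|$, $n=q(A)+m$ and $\lambda=1/(|D|+2)$. Let $P$ be the polytope of vectors $x\in\mathbb R^S_+$ satisfying
$$x(J)\le\rho(J)\quad(J\subseteq S),\qquad x(S_v)=q(v)+\lambda/m\quad(v\in A).$$
For $T\subseteq S$, let $P_T$ be the face of $P$ formed by the points whose support lies in $T$.

The support of every point of $P$ is ample, since $\rho$ is integral. Conversely, let $T$ be ample and let $I\subseteq T$ be a core. For each $v$, Rado's theorem gives an independent set $J^v\subseteq T$ with $q(v)+1$ elements in $S_v$ and $q(w)$ elements in every other class $S_w$. Writing $\chi$ for incidence vectors, we get
$$(1-\lambda)\chi^I+\frac{\lambda}{m}\sum_{v\in A}\chi^{J^v}\in P_T. \tag{2.3}$$

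**CLAIM 3.** *A point $x$ in the relative interior of a $j$-dimensional face of $P$ has at most $n+j$ nonzero components.*

*Proof.* Let $W$ be the support of $x$. Call $J$ tight if $x(J)=\rho(J)$. If $J$ is tight, so is $J\cap W$. Hence, inside $\mathbb R^W$, the affine hull of the face is given by the $m$ class equations and the equations of the tight subsets of $W$.

These subsets are closed under union and intersection, so their incidence vectors are spanned by those of a chain of nonempty tight subsets. Along this chain the values $x(J)$ are distinct positive integers, none exceeding $x(S)=q(A)+\lambda$. The chain therefore has at most $q(A)$ members, and $j\ge|W|-m-q(A)$. ∎

Choose a vector $c$ close to $\chi^D$ that takes distinct values at the vertices of $P$. For a frame $T$, let $x_T$ be the vertex maximizing $cx$ over $P_T$. Its support is ample and hence equals $T$. Order all frames by decreasing value of $cx_T$.

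Suppose that $T'$ precedes $T$. Then $x_T$ is not optimal on the face $P_{T\cup T'}$, so it has a neighbor $y$ in this face with $cy>cx_T$. The support $T''$ of $y$ is ample and, by Claim 3, has at most $n$ elements. Thus $T''$ is a frame, and it precedes $T$ because $cx_{T''}\ge cy$.

Claim 3, applied to the midpoint of $x_T$ and $y$, gives $|T\cup T''|\le n+1$. Hence $T''-T$ is a single element, and it lies in $T'$. So the ordering is a shelling.

Finally, if a frame $T$ contains $D$, then (2.3) with a core $I\supseteq D$ gives a point of $P_T$ with $x(D)>|D|-1$. If $T$ does not contain $D$, then $x(D)\le|D|-1$ throughout $P_T$. For $c$ close enough to $\chi^D$, the frames containing $D$ therefore form an initial segment of the shelling. An initial segment of a shelling is a shelling. ∎

## 3. APPLICATIONS TO BIPARTITE GRAPHS

As in [10], we allow a set $N$ of further edges between $A$ and $B$ that are always present and do not count toward the degrees. A *solution* is now a set $T\subseteq E$ with $|T_v|=g(v)$ for all $v$ and $r(\Gamma_{T\cup N}(Y))\ge p(Y)$ for all nonempty $Y$. A *reduced solution* is defined in the same way, with $g-1$ and $p-1$ in place of $g$ and $p$.

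For a solution $T$ and $X\subseteq Y\neq\emptyset$, put
$$\sigma_T(X,Y)=r\big(\Gamma_T(X)\cup\Gamma_N(Y)\big)+g(Y-X)-p(Y).$$
This is nonnegative, because $T_{Y-X}$ has only $g(Y-X)$ edges. The next three theorems concern a single instance.

**THEOREM 3.1.** *Let $T$ and $T^*$ be solutions, and suppose that there is a reduced solution $I$.*

(a) *$T$ can be transformed into $T^*$ by at most $2g(A)-|A|$ exchanges.*

(b) *If $I\subseteq T^*$, this can be done so that every inserted edge belongs to $T^*$ and is never removed afterwards. There are at most $|T^*_v-T_v|+1$ exchanges at each node $v$, and none if $T_v=T_v^*$.*

**THEOREM 3.2.** *Suppose that $\sigma_T(X,Y)\ge|Y-X|-1$ for every solution $T$ and all $X\subseteq Y\neq\emptyset$. Then every solution contains a reduced solution, and the solutions form a shellable family.*

**THEOREM 3.3.** *Suppose that $\sigma_T(X,Y)\ge1$ for every solution $T$ and all $X\subseteq Y$ with $|Y-X|\ge2$. Then the exchange graph is connected.*

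To prove these theorems we turn solutions into frames. The matroid below is a variant of the one with which Frank [9] reduced rooted connectivity to matroid intersection. We may assume that a solution exists.

Take a new element $z_v$ for each $v\in A$. Let $D=\{z_v:v\in A\}$, $S=E\cup D$, $S_v=E_v+z_v$, and $q=g$. For nonempty $Y\subseteq A$ and $J\subseteq S$, put
$$f(Y,J)=r\big(\Gamma_{(J\cap E)\cup N}(Y)\big)-p(Y)+g(Y)+1.$$
Since a solution exists, $f\ge1$. If $J\subseteq S_Y$, $J'\subseteq S_{Y'}$ and $Y\cap Y'\neq\emptyset$, then
$$f(Y,J)+f(Y',J')\ge f(Y\cap Y',J\cap J')+f(Y\cup Y',J\cup J'). \tag{3.1}$$
Hence Theorem 1.4 applies to $b(J)=\min\{f(Y,J):J\subseteq S_Y\}$. The resulting rank function is
$$\rho(J)=\min_{\mathscr P}\Big(|J_{A-\bigcup\mathscr P}|+\sum_{Y\in\mathscr P}f(Y,J)\Big), \tag{3.2}$$
where $\mathscr P$ ranges over the families of disjoint nonempty subsets of $A$.

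To verify (3.2), take an optimal family $(J_i)$ in Theorem 1.4, with sets $Y_i$ attaining $b(J_i)$. By (3.1) and $f\ge1$, two members whose sets $Y_i$ meet can be merged without increasing the value. Once the $Y_i$ are disjoint, each $J_i$ can be enlarged to $J_{Y_i}$, because one new element raises $f$ by at most 1. Conversely, any $\mathscr P$ gives a family of no larger value, consisting of the nonempty sets $J_Y$ with $Y\in\mathscr P$.

By (3.2) and $f\geq1$, this matroid has no loops.

**LEMMA 3.4.** (a) *A set $T\subseteq E$ is a solution if and only if $T\cup D$ is a frame. A set $I\subseteq E$ is a reduced solution if and only if $I\cup D$ is a core.*

(b) *Let $T$ be a solution, and let $X,Z\subseteq A$ be disjoint. If $\sigma_T(Y\cap X,Y)\ge|Y\cap Z|-1$ for every nonempty $Y$, then*
$$\rho(T_X\cup D_{X\cup Z})\ge g(X)+|Z|.$$

*Proof.* Let $T$ be a solution, and evaluate (3.2) at $J=T_X\cup D_{X\cup Z}$. A member $Y$ of $\mathscr P$ contributes
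$$f(Y,J)=\sigma_T(Y\cap X,Y)+g(Y\cap X)+1.$$
A node $v\in X$ outside $\bigcup\mathscr P$ contributes $g(v)+1$, and a node of $Z$ outside $\bigcup\mathscr P$ contributes 1. This proves (b). Taking $Z=\emptyset$ and $X\neq\emptyset$, it also shows that $T\cup D$ is ample.

Conversely, if $T\cup D$ is a frame, then $g(Y)+1\le\rho((T\cup D)_Y)\le f(Y,T)$ for every nonempty $Y$. So $T$ is a solution.

Finally, let $|I_v|=g(v)-1$ for all $v$. By (3.2), $I\cup D$ is independent if and only if $f(Y,I)\ge g(Y)$ for every nonempty $Y$. This says that $I$ is a reduced solution. ∎

*Proof of Theorem 3.1.* We apply Theorem 2.1 with the core $I\cup D$. No element of $D$ is ever removed, so all frames that occur come from solutions.

By Theorem 2.1(a), each of $T$ and $T^*$ can be moved to a solution containing $I$ in at most $|I|=g(A)-|A|$ steps. Theorem 2.1(b) joins these two solutions in at most $|A|$ steps. This proves (a).

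If $I\subseteq T^*$, only $T$ has to be moved. The first stage inserts each edge of $I-T$ once. The second stage makes at most one exchange at each node, and it inserts the edge of $T^*_v-I$. Neither stage touches a node with $T_v=T^*_v$. This proves (b). ∎

*Proof of Theorem 3.2.* Let $T$ be a solution. Lemma 3.4(b) with $Z=A-X$ gives
$$\rho(T_X\cup D)\ge g(X)+|A-X|\qquad\text{for every }X\subseteq A.$$
For $X=\emptyset$ this shows that $D$ is independent. After $D$ is contracted, $T_X$ has rank at least $g(X)-|X|$. By Rado's theorem, $T\cup D$ contains a core that contains $D$. Now apply Lemma 3.4(a) and Theorem 2.2. ∎

*Proof of Theorem 3.3.* Call a node $v$ *free* if $|E_v|>g(v)$. We use induction on the number of free nodes, noting that the hypothesis survives the deletion of edges of $E$.

If no node is free, there is nothing to prove. If only $v$ is free, Lemma 2.3 identifies the solutions with the independent sets of size $g(v)+1$ containing $z_v$ in a matroid on $S_v$. These are connected by exchanges.

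Now let $u$ and $v$ be distinct free nodes. By induction, two solutions that agree at $u$ are connected by exchanges, and so are two solutions that agree at $v$. It therefore suffices to join any two solutions by a sequence of solutions in which consecutive members agree at $u$ or at $v$.

Apply Lemma 2.3 with $U=\{u,v\}$ and $L=S_{A-U}$. This gives a rank function $h$ on $S_u\cup S_v$. Call a frame of this system with two classes a *trace* if it contains $z_u$ and $z_v$. For every solution $T$, the set $T_U\cup D_U$ is a trace.

**CLAIM 1.** *Every trace arises from a solution in this way.*

*Proof.* For a trace $R$, the set $R\cup L$ is ample. Treat the nodes $w\in A-U$ one at a time. In the matroid that Lemma 2.3 defines on $S_w$ for the current ample set, $z_w$ is not a loop and $S_w$ has rank at least $g(w)+1$. So $S_w$ can be replaced by a subset of size $g(w)+1$ containing $z_w$, and the set stays ample. At the end we have a frame containing $R\cup D$. ∎

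**CLAIM 2.** *The system with two classes has a core containing $z_u$ and $z_v$.*

*Proof.* Let $T$ be a solution and $X\subseteq A-U$. The hypothesis of Lemma 3.4(b) holds for $Z=U$, since $U\subseteq Y$ implies $|Y-X|\ge2$. Hence $\rho(S_X+z_u+z_v)\ge g(X)+2$, so $\{z_u,z_v\}$ is independent for $h$.

Extend this pair, inside a trace, to an independent set of size $g(u)+g(v)+1$. The extension omits only one element of the trace, so one class has one element more than a core requires. Delete an element of $E$ from that class. ∎

By Claim 2 and Theorem 2.1, any two traces are joined by a sequence of exchanges through traces. Consecutive traces agree at $u$ or at $v$. Claim 1 lifts this sequence to the required sequence of solutions. ∎

*Proof of Theorem 1.2.* Here $N=\emptyset$. For a solution $T$ and nonempty $Y$ we have $p(Y)\le r(\Gamma_T(X))+g(Y-X)$. Hence $r(\Gamma_T(X))\ge\bar p(X)$, and so $\sigma_T\ge\sigma$. Theorems 3.1–3.3 now give the sufficiency in (a) and (b), and the bounds in (c).

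For the necessity, suppose that (1.3) fails for a pair $X\subseteq Y_0$. Give each $v\in X$ exactly $g(v)$ edges, going to private neighbors. On the $g(X)$ nodes so created, take the uniform matroid of rank $\bar p(X)$. This is possible because $p(Y)\le g(Y)$ implies $\bar p(X)\le g(X)$. Let $\mu(X')$ be the rank of the neighbors of $X'\subseteq X$. We shall use only that
$$\mu(X)=\bar p(X),\qquad \mu(Y\cap X)+g(Y-X)\ge p(Y)\quad\text{for all }Y\neq\emptyset. \tag{3.3}$$

For $Z\subseteq A-X$ define
$$\pi(Z)=\max\Big(0,\ \max_{Y\ne\emptyset}\,[\,p(Y)-\mu(Y\cap X)-g(Y-X-Z)\,]\Big),\qquad\psi(Z)=g(Z)-\pi(Z).$$
The function $\psi$ is nondecreasing. By (3.3), $\psi(\emptyset)=0$ and $\psi(Y_0-X)\le\sigma(X,Y_0)\le|Y_0-X|-2$.

Choose a minimal set $Z\subseteq Y_0-X$ with $\psi(Z)\le|Z|-2$. Then $|Z|\ge2$, and minimality and monotonicity give
$$\psi(Z)=|Z|-2,\qquad \psi(Z')\ge|Z'|-1\quad\text{for }Z'\subsetneq Z. \tag{3.4}$$
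If the pair $(X,Y_0)$ violates (1.2), then $\psi(Y_0-X)=0$. In that case $|Z|=2$.

Complete the graph as follows. Each $v\in Z$ gets $g(v)-1$ private neighbors and is also joined to two common nodes $a$ and $b$. Each $v\notin X\cup Z$ gets $g(v)$ private neighbors. All these new nodes are coloops of the matroid.

If $T$ has degrees $g$, then
$$r(\Gamma_T(Y))=\mu(Y\cap X)+g(Y-X-Z)+|\Gamma_T(Y\cap Z)|.$$
Also $|\Gamma_T(Y\cap Z)|\le|\Gamma_T(Z')|+g((Y\cap Z)-Z')$ for $Z'\subseteq Z$. It follows that $T$ is a solution if and only if $|\Gamma_T(Z')|\ge\pi(Z')$ for every $Z'\subseteq Z$.

By (3.4), $\pi(Z)=g(Z)-|Z|+2=|\Gamma_E(Z)|$. So a solution uses all private neighbors and both $a$ and $b$. Each $v\in Z$ therefore chooses exactly one of $a$ and $b$. For any such choice, the conditions for proper subsets $Z'$ hold by (3.4). Thus the solutions correspond to the nonconstant maps from $Z$ to $\{a,b\}$.

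If $|Z|=2$, there are two solutions and they are not adjacent, which proves (a). In general, the complements of the solutions generate the boundary of a $|Z|$-dimensional cross-polytope with the interiors of two opposite facets removed. This complex has dimension $|Z|-1$ and nonzero reduced homology in dimension $|Z|-2$. So it is not shellable, which proves (b).

It remains to show that the factor 2 in (c) is best possible. Let $A=\mathbb Z_m$ with $m\ge2$, let $p(X)=|X|+1$ and $g\equiv2$, and take the free matroid. Join node $i$ to $w$, $u_i$ and $u_{i+1}$. Call $i$ *left*, *middle* or *right* according as it selects $\{w,u_i\}$, $\{u_i,u_{i+1}\}$ or $\{w,u_{i+1}\}$. Let $T$ have only left nodes and $T^*$ only right nodes. Both are solutions, and $|T^*-T|=m$.

No solution has both a left and a right node. Otherwise there would be a cyclic interval $X$ that starts with a right node, ends with a left node, and has only middle nodes in between. Such an $X$ has only $|X|$ neighbors. On any path from $T$ to $T^*$, the first solution with a right node therefore has $m-1$ middle nodes. Each of them changes at least twice, so the path has length at least $2m-1$. ∎

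*Proof of the last assertion of Corollary 1.3.* Apply Theorem 1.1, with $g(v)=p(v)$ and the free matroid, to the complete bipartite graph between $X$ and a set of $p(X)$ nodes. It gives a subgraph with degrees $p(v)$ on $X$ in which every $X'\subseteq X$ has at least $p(X')$ neighbors. By subadditivity this subgraph satisfies (3.3). It can therefore replace the uniform matroid in the preceding construction. ∎

Shellability also has a consequence in which exchanges are not mentioned.

**COROLLARY 3.5.** *Assume the hypothesis of Theorem 3.2, and let $n=g(A)$. For any solutions $T_1,\dots,T_n$, not necessarily distinct, there are edges $e_i\in T_i$ such that $\{e_1,\dots,e_n\}$ is a solution.*

*Proof.* We may assume $n\ge2$. Let $\mathscr K$ be the complex of subsets of $E$ that contain no solution. Its Alexander dual is generated by the complements of the solutions and is thus shellable. By the theorem of Eagon and Reiner [7] and Hochster's formula, no induced subcomplex of $\mathscr K$ has rational homology in dimension $n-1$ or higher.

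Form a complex on the pairs $(e,i)$ with $e\in T_i$, whose faces are the sets that project to faces of $\mathscr K$. It has the same vanishing property, because its induced subcomplexes are homotopy equivalent to induced subcomplexes of $\mathscr K$. Its vertices fall into $n$ classes, none of which is a face.

Kalai and Meshulam [14] proved that, under this vanishing property, some transversal of such $n$ classes is not a face. The projection of this transversal has at most $n$ edges and contains a solution. So it is a solution. ∎

The corollary fails for perfect matchings of size $n\ge2$, where $2n-1$ matchings may be needed [6].

## 4. APPLICATIONS TO DIGRAPHS

Consider a digraph without loops on the node set $V+s$, where no arc enters the root $s$. Suppose that the arcs are partitioned into *bundles*, each consisting of arcs with a common tail. For an arc set $F$ and $Y\subseteq V$, let $\beta_F(Y)$ be the number of bundles containing an arc of $F$ that enters $Y$. We say that $F$ *covers* $p$ if $\beta_F(Y)\ge p(Y)$ for every nonempty $Y\subseteq V$.

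**THEOREM 4.1.** *Let $p$ be intersecting supermodular on $V$. Assume that $p(v)\ge1$ for all $v\in V$, and that $p(Y)\le p(v)$ whenever $v\in Y$. Then the covers with in-degree $p(v)$ at every $v\in V$ form a shellable family. Any two such covers $T$ and $T^*$ are joined by at most $2|T^*-T|$ exchanges that never remove an inserted arc.*

By [10, Theorem 3.3], these covers are exactly the minimal ones.

*Proof.* Let $A=V$, and let $B$ be the set of bundles with the free matroid. Represent each arc by an edge joining its head to its bundle. Let $N$ join each $v\in V$ to the bundles with tail $v$. Then
$$|\Gamma_{F\cup N}(Y)|=\beta_F(Y)+|\Gamma_N(Y)|,$$
and $|\Gamma_N(Y)|$ is modular in $Y$. The covers in question are thus the solutions for the demand $p(Y)+|\Gamma_N(Y)|$ and the degrees $g(v)=p(v)$.

For $X\subsetneq Y$ we have
$$\sigma_T(X,Y)\ge g(Y-X)-p(Y)\ge|Y-X|-1,$$
since one node of $Y-X$ contributes at least $p(Y)$ and each of the others contributes at least 1. For $X=Y$ the required inequality is trivial. Theorems 3.2 and 3.1(b) complete the proof. ∎

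Take $p\equiv k$. If every bundle is a single arc, we obtain the unions of $k$ arborescences, whose connectivity and shellability were already known [15, 13, 3].

Alternatively, let the arcs leaving each $v\in V$ form one bundle, and let each arc leaving $s$ be a bundle by itself. By Menger's theorem the covers are then the *rooted $k$-connected* subgraphs: those containing $k$ openly disjoint paths from $s$ to every node of $V$. Theorem 4.1 and Corollary 3.5 give the following.

**COROLLARY 4.2.** *For $k\ge1$, the minimal rooted $k$-connected spanning subgraphs of a digraph on $V+s$ form a shellable family. Two of them that differ in $d$ arcs are joined by at most $\min(k|V|,2d)$ exchanges. From any $k|V|$ of them, one can pick one arc each so as to obtain a minimal rooted $k$-connected spanning subgraph.*

## 5. CHESSBOARD COMPLEXES

Ziegler [19] proved that the placements of nonattacking rooks on a board with $m$ rows and at least $2m-1$ columns form a shellable complex. Jojić, Vrećica and Živaljević [12] allowed up to $\alpha(v)$ rooks in row $v$, and at most one in each column. They proved shellability when there are at least $\sum_v\alpha(v)+m-1$ columns. Our model shows that the columns can be replaced by an arbitrary matroid.

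**THEOREM 5.1.** *Let the ground set of a matroid $K$ be partitioned into classes $S_v$ $(v\in A)$, where $m=|A|\ge2$, and let $\alpha:A\to\mathbb Z_+$. Suppose that every class has rank at least $\alpha(A)+m-1$. Then the independent sets with at most $\alpha(v)$ elements in each $S_v$ form a pure shellable complex.*

*Proof.* Truncating $K$ to rank $\alpha(A)+m-1$ does not change the complex, and it makes every class spanning. A face with fewer than $\alpha(v)$ elements in $S_v$ can then be extended within $S_v$. So the facets have exactly $\alpha(v)$ elements in each class.

Let $\rho$ be the rank function of the dual of the truncated matroid, and put $q(v)=|S_v|-\alpha(v)-1\ge0$. Then $\rho(S)=q(A)+1$. For $X\ne A$ the set $S_X$ is independent for $\rho$, since its complement spans the truncated matroid.

Hence a set $T$ with $q(v)+1$ elements in each class is a frame if and only if $\rho(T)=\rho(S)$. This holds if and only if $S-T$ is independent in $K$. The frames are thus the complements of the facets, and Theorem 2.2 applies. ∎

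**REMARK.** When (1.2) holds but (1.3) fails, the induction in Theorem 3.3 proves connectivity, but it gives no polynomial bound on the diameter of the exchange graph. We do not know the largest possible diameter in that range.
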